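# Exact Unlearning for Any Bounded-Memory Reinforcement Learner by Revisiting Few Users on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient exact unlearning in reinforcement learning has so far relied on a noise-stabilized learner designed for each model class. We show that bounded memory is enough to keep the *interaction* cost of unlearning small. Take any episodic learner with $B$ bits of memory, in any MDP with finitely many actions, and skip each update independently with probability $\eta$. Its expected regret bound grows by a factor $1/(1-\eta)$. For every sequence of $K$ users, a user can then be deleted exactly while revisiting at most $2\sqrt{BK/\eta}$ other users, in expectation and on average over the deleted position. This order is optimal up to a factor $\log K$, already on two-state MDPs, among learners that retain their trajectories and have regret of the same order.

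The unlearner may query a revisited user under several policies, and its computation can be exponential in $B$. For learners based on a fixed number of counters, its average computation is also sublinear in $K$. A second, exponential-time unlearner covers linear MDPs, with regret $\widetilde{\mathcal O}(dH^{3/2}\sqrt K+d^7H^8)$ and $\widetilde{\mathcal O}(d^3H^2\sqrt K)$ replayed episodes on average.

## 1 Introduction

Exact unlearning asks that a system which has processed a deletion be distributed as though the deleted user had never appeared. In reinforcement learning (RL), this involves other users too. Removing one episode changes the next policy, that policy produces a different trajectory, and the difference spreads. The new trajectories are not in the log, so the system must return to the later users to obtain them.

Nguyen-Tang & Arora (2026) control this effect in tabular MDPs, and Anonymous (2026) does so in linear MDPs. Both add noise to sufficient statistics until a deletion usually changes no policy. When a change does occur, both regenerate the rest of the run. The second paper names richer function classes and alternatives to total-variation (TV) stability as open directions. Behind both lies a broader question: must the learning algorithm be redesigned before it can forget?

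For the cost of interaction, we show that randomly skipping updates is the only change needed. We allow the edited run to leave the original one, and we make the two runs merge again. Our contributions are as follows.

- **A black-box reduction.** For any $B$-bit learner, skipping multiplies the regret bound by $1/(1-\eta)$. A deletion then revisits at most $2\sqrt{BK/\eta}$ users on average over its position (Theorems 1 and 2). Nothing is assumed about the policy class or the update rule. The unlearner can take time exponential in $B$.
- **Sublinear computation for counting learners.** With $D$ counters, the average computation is $\widetilde{\mathcal O}(K^{1-1/(2D+2)})$ learner steps for constant $\eta$ (Theorem 2). This includes tabular posterior sampling.
- **A bound for every position.** For i.i.d. users and a $B$-bit learner with anytime square-root regret, every position has expected cost at most $\rho K$. The additional regret is proportional to $\sqrt B\log K/\rho$ (Theorem 3).
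- **Linear MDPs without added noise.** A second unlearner, which takes exponential time, handles rarely switching learners with unbounded memory, including LSVI-UCB++ (Theorem 4).
- **A matching lower bound.** Among learners that retain their trajectories, the order $\sqrt{BK}$ cannot be improved in general by more than $\log K$ without losing in regret (Theorem 5).

**Overview of Techniques.** Once the users and the learner's seed are fixed, the skipping coins make the memory a Markov chain. Deleting user $k$ has the same effect as conditioning coin $k$ on "skip". A $B$-bit state carries at most $B$ bits of information about the coins in total. Hence, $j$ episodes after a typical deletion, the laws of the two memory states are within TV distance $\sqrt{B/(\eta j)}$, however sensitive the update rule is.

A maximal coupling of Markov chains attains all these distances at once. We implement it by scanning the stored run forward until a merge is accepted, then sampling the repaired segment backward. Users after the merge are never queried. Summing over $j$ gives the square-root bound.

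## 2 Related Work

**Machine unlearning.** Ullah et al. (2021) and Ullah & Arora (2023) develop exact unlearning through TV stability and coupling. Sharding (Bourtoule et al., 2021) and subsampling apply to arbitrary learners, but they reduce the data that each model sees. For example, keeping each episode with probability $\rho$ gives retraining probability $\rho$ and turns a $\sqrt K$ regret bound into $\sqrt{K/\rho}$. Our learner can keep almost every episode.

**Unlearning and privacy in sequential decision making.** We use the model of Nguyen-Tang & Arora (2026) and Anonymous (2026), which are the closest works. Zhou (2026) obtains an additive privacy cost for linear contextual bandits, and He & Zhou (2026) study private RL with general function approximation. Both design particular learners. Kaplan et al. (2026) give generic compilers to retroactive algorithms, starting from algorithms that are already private.

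**Entropy and coupling.** Our tools are classical. Maximal coupling of Markov chains is due to Griffeath (1975), and Algorithm 2 implements the construction of Pitman (1976). Using entropy to show that a random walk forgets its first step is the method of Kaimanovich & Vershik (1983) and Benjamini et al. (2015). Related inequalities give average stability for compressive maps (Drucker, 2015) and for bagging (Soloff et al., 2024). Averaging over the deleted item follows Varma & Yoshida (2021). The lower bound uses fingerprinting (Dwork et al., 2015), with the weighting of Kamath et al. (2019). What is new here is the resulting unlearning reduction, its implementation from a stored run with few revisits, and its optimality.

## 3 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, and $|u|$ for the total mass of a measure $u$. Entropy $\mathrm{Ent}$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

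### 3.1 Markov decision process and users

The MDP has horizon $H$, an arbitrary state space, a finite action set $\mathcal A$ and rewards in $[0,1]$. The regret of policies $\pi^1,\dots,\pi^K$ is
$$\mathrm{Regret}(K)=\sum_{t=1}^K\big[V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big].$$

A *user* $z$ is a response tree. It specifies an initial state and the response to every sequence of actions. The environment oracle $\mathrm{EO}(z,\pi)$ returns the trajectory of policy $\pi$ on that tree. During learning, each user is queried once.

The *null user* $\bot$ returns an empty trajectory. *Deleting* position $k$ of $Z=(z_1,\dots,z_K)$ means replacing $z_k$ by $\bot$, and we call the result $Z^{-k}$. This is the no-op replacement allowed by Nguyen-Tang & Arora (2026).

In regret statements, users are generated independently by the MDP, with initial states that are either fixed in advance or i.i.d. Unless stated otherwise, unlearning statements hold for arbitrary sequences, which may already contain null users.

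### 3.2 Exact unlearning and its cost

A learner outputs $\mathsf A(Z)=(\pi^{1:K},M)$, where $M$ is the metadata it retains.

**Definition 1 (Exact unlearning).** An unlearner $\mathcal U$ is *exact* for $\mathsf A$ if, for all $Z$, $k$ and $z'$, the output $\mathcal U(\mathsf A(Z),k,z')$ has the law of $\mathsf A$ run on $Z$ with $z_k$ replaced by $z'$.

As in the earlier work, requests do not depend on the learner's randomness, and the unlearner can call the oracle. It *revisits* user $t\ne k$ if it calls the oracle on $z_t$ at least once. Let $C_k(Z)$ be the expected number of users revisited when position $k$ is deleted. Rerunning from episode $k$ revisits $K-k$ users.

### 3.3 Base learners

A *base learner* $\mathsf L$ has a random seed $\omega$, an initial memory state, a policy map $\pi_\omega(x)$ and an update map $F_\omega(x,y)$. Here $x$ is a memory state and $y$ is a trajectory. The seed is read-only, may be arbitrarily long, and does not count as memory. Fresh randomness is modeled by keeping an update count in $x$ and reading the corresponding part of $\omega$.

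**Definition 2 (Growth).** A nondecreasing function $N$ is a *growth bound* for $\mathsf L$ if, for every seed and memory state, at most $N(j)$ states are reachable by at most $j$ updates.

A *$B$-bit learner*, with $B\ge1$, has at most $2^B$ memory states, so $N(j)=2^B$ is a growth bound. For a finite-precision policy-gradient method, $B$ counts the parameters, optimizer state and buffers.

A *$D$-counter learner* stores $D$ integers, each of which increases by zero or one per update. It has growth bound $N(j)=(j+1)^D$. Examples are UCB and Thompson sampling with Bernoulli rewards, and tabular posterior sampling with known rewards.

## 4 The Skipping Learner

Fix $\eta\in(0,1)$. Algorithm 1 runs the base learner and ignores a random fraction of its episodes.

**Algorithm 1: SKIP-LEARN$(\mathsf L,\eta)$**

1. Draw $\omega$ and let $X_1$ be the initial memory state.
2. For $t=1,\dots,K$:
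   - Play $\pi^t=\pi_\omega(X_t)$ and observe $y_t=\mathrm{EO}(z_t,\pi^t)$.
   - Draw an independent coin $\epsilon_t\in\{0,1\}$ with $\Pr(\epsilon_t=0)=\eta$.
   - If $\epsilon_t=1$ and $y_t$ is nonempty, set $X_{t+1}=F_\omega(X_t,y_t)$. Otherwise set $X_{t+1}=X_t$.
3. Return $\pi^{1:K}$ and $M=(\omega,X_{1:K+1},y_{1:K})$.

We call $X_t$ a *checkpoint*. The checkpoints are stored for the unlearner, and $\mathsf L$ only sees the current one.

Let $g_t(x)=F_\omega\big(x,\mathrm{EO}(z_t,\pi_\omega(x))\big)$, with $g_t(x)=x$ for a null user. Given $Z$ and $\omega$, the checkpoints form a Markov chain with kernels
$$P_t(x,\cdot)=\eta\,\delta_x+(1-\eta)\,\delta_{g_t(x)}.$$
One evaluation of $g_t$ is a *step*, so a full run takes $K$ steps.

Let $p_t$ and $q_t$ be the laws of $X_t$ given $(\omega,X_k)$ under $Z$ and $Z^{-k}$, respectively. The *influence* of user $k$ at time $t>k$ is
$$\tau_{k,t}=\mathbb E_{\omega,X_k}\,\mathrm{TV}(p_t,q_t).$$

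**Remark 1.** Algorithm 1 need not be TV-stable. If every update changes the memory, then $X_{k+1}\neq X_k$ has probability $1-\eta$ before the deletion and probability zero after it. We use only that the influence decays with time.

## 5 Exact Unlearning by Merging Runs

The unlearner tracks two finitely supported measures. The measure $u_t$ is the unmerged mass of the old run, and $v_t$ is that of the new run. Mass that arrives at the same state is matched and removed. Let $P_k'$ be the kernel of the replacement user.

**Algorithm 2: MERGE-UNLEARN$(M,k,z')$, with window cap $w\in[K]$**

1. Put $t^*=\min\{k+w,K+1\}$. Compute $\bar u_{k+1}=P_k(X_k,\cdot)$ from the stored $y_k$. Compute $\bar v_{k+1}=P_k'(X_k,\cdot)$ from $\mathrm{EO}(z',\pi^k)$.
2. For $t=k+1,\dots,t^*$:
   - Set $c_t=\min\{\bar u_t,\bar v_t\}$ pointwise, $u_t=\bar u_t-c_t$ and $v_t=\bar v_t-c_t$.
   - With probability $c_t(X_t)/\bar u_t(X_t)$, *merge*: set $T=t$, set $X_s'=X_s$ for all $s\ge t$, and go to line 4.
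   - If $t<t^*$, revisit user $t$ to evaluate $g_t$ on the supports of $u_t$ and $v_t$. Set $\bar u_{t+1}=u_tP_t$ and $\bar v_{t+1}=v_tP_t$.
3. If no merge occurred, set $T=\infty$ and draw $X'_{t^*}\sim v_{t^*}/|v_{t^*}|$. Run any remaining episodes of Algorithm 1 from that state, with seed $\omega$ and fresh coins.
4. For $s=\min\{T,t^*\}-1$ down to $k+1$, draw $X_s'=x$ with probability
$$\frac{v_s(x)\,P_s(x,X'_{s+1})}{\bar v_{s+1}(X'_{s+1})}.$$
5. Keep $\omega$ and $X_{1:k}$. Replace $y_k$, install the new checkpoints with their policies and trajectories, and erase all working data.

Every state drawn in line 4 lies in the support of $v_s$, so its trajectory was already obtained in line 2. The algorithm uses $\mathcal O(1)$ arithmetic and dictionary operations per step. By caching branches, it needs at most $\min\{N(w),|\mathcal A|^H\}$ oracle calls per revisited user.

## 6 Main Results

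Theorems 1–5 are proved in Appendices B–F, respectively.

**Theorem 1 (Exactness and merging time).** *For every base learner, every $\eta$ and every cap $w$, Algorithm 2 is exact for Algorithm 1. It leaves unchanged all episodes before $k$ and all episodes from $T$ on. For a deletion,*
$$\Pr(T>t)=\tau_{k,t}\qquad(k<t\le t^*).$$

**Theorem 2 (Regret and unlearning cost).** *Let $\mathsf L$ be any base learner.*

1. *Suppose $\mathsf L$ has expected regret at most $R$ over $K$ episodes of a given MDP, either for all fixed sequences of initial states or for a given i.i.d. law. Then Algorithm 1 has expected regret at most $R/(1-\eta)$ in the same setting.*
2. *If $\mathsf L$ is a $B$-bit learner and $w=K$, then for every user sequence $Z$,*
$$\frac1K\sum_{k=1}^KC_k(Z)\le\Big(\frac1K\sum_{k=1}^KC_k(Z)^2\Big)^{1/2}\le2\sqrt{\frac{BK}{\eta}}.$$
3. *If $\mathsf L$ has growth bound $N$, then for every $Z$ and $w$, the expected number of steps of a deletion, averaged over its position, is at most*
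$$2+\big(K+2wN(w)\big)\sqrt{\frac{\ln N(w)}{\eta w}}.$$
*For a $D$-counter learner and $K\ge2^{D+1}$, a suitable cap makes this $\mathcal O\big(K^{1-1/(2D+2)}\sqrt{\ln K/\eta}\big)$.*

**Remark 2 (Exceptional users and repeated requests).** By part 2, at most $4B/(\eta\rho^2)$ positions cost more than $\rho K$. Also, any set of $j$ positions has mean cost at most $2K\sqrt{B/(\eta j)}$. Exactness lets us apply this again after each deletion. Deleting any fixed set of $m$ users in uniformly random order therefore takes at most $4K\sqrt{Bm/\eta}$ revisits in expectation.

Exceptional positions do occur, since a base learner may simply remember its first episode forever. For i.i.d. users, a randomized schedule spreads this risk over the positions.

**Theorem 3 (Every position, i.i.d. users).** *Let the users be i.i.d. Let $\mathsf L$ be a $B$-bit learner whose expected regret after each $n\le K$ episodes is at most $G\sqrt n$, where $G\ge H$. For every $\rho\in(0,1]$ there is a learner with an exact unlearner such that*
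$$\mathbb E\,\mathrm{Regret}(K)=\mathcal O\Big(G\sqrt K+\frac{G\sqrt B\log(2K)}{\rho}\Big),\qquad\max_{k\in[K]}\mathbb E_Z\,C_k(Z)\le\rho K.$$

Least-squares value iteration stores all its data, so its memory is not small. However, its rarely switching versions have few possible behaviors. The *action list* of a run consists of all actions taken, in order. We say that $\mathsf L$ has *description size* $B\ge1$ if, for every $Z$ and $\omega$, the action list of Algorithm 1 takes at most $2^B$ values as the coins vary. For example, a learner with at most $J$ switches in a finite policy class $\Pi$ has description size $(J+1)\log_2((K+1)|\Pi|)$.

**Theorem 4 (Unbounded memory and linear MDPs).** *If $\mathsf L$ has description size $B$, then Algorithm 1 has an exact unlearner, running in time exponential in $K$, with the following property. When it deletes position $k$, it calls the oracle at most once per user, and it makes any call only with probability $\rho_k$, where for every $Z$*
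$$\frac1K\sum_{k=1}^K\rho_k\le\frac{3B}{\sqrt{\eta K}}.$$
*In particular, consider $d$-dimensional linear MDPs with known rewards (Assumption 1 of Anonymous, 2026). LSVI-UCB++ with $\eta=1/2$ has expected regret $\widetilde{\mathcal O}(dH^{3/2}\sqrt K+d^7H^8)$. A deletion takes $\widetilde{\mathcal O}(d^3H^2\sqrt K)$ expected oracle calls on average over its position.*

**Theorem 5 (Lower bound).** *There is a universal constant $c>0$ with the following property. For each $n\ge1$ there is a family of MDPs with two states, two actions, horizon $n+1$ and i.i.d. users. Let $1\le\lambda\le\sqrt K/64$. Suppose a learner retains its trajectories and has expected regret at most $\lambda n\sqrt K$ throughout the family. Then, for every exact unlearner, some member of the family has*
$$\frac1K\sum_{k=1}^K\mathbb E_Z\,C_k(Z)\ge c\,\min\Big\{\frac K{\lambda^2},\ \frac1\lambda\sqrt{\frac{nK}{\ln K}}\Big\}.$$
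*The family admits a base learner with regret $\mathcal O(n\sqrt K)$ and $B=\mathcal O(n\log K)$ bits.*

For $n\le K$ and a sufficiently large constant $\lambda$, the optimal average cost on this family thus lies between the orders $\sqrt{nK/\log K}$ and $\sqrt{nK\log K}$. The lower bound allows unlimited memory and computation.

**Comparison with prior work.** Nguyen-Tang & Arora (2026) and Anonymous (2026) each treat one learner on one model class. Theorem 2 treats every bounded-memory learner on every MDP with finitely many actions. It also preserves instance-dependent guarantees. For example, $\eta=0.01$ turns a logarithmic regret bound into the same bound times $1/0.99$.

In linear MDPs with $d$ and $H$ fixed, the regret bound of Anonymous (2026) contains $\sqrt{K/\rho}$. It has order $K^{3/4}$ when about $\sqrt K$ episodes are replayed, where Theorem 4 gives order $\sqrt K$.

The earlier results remain stronger in other respects. They run in polynomial time, bound regret with high probability, and bound the cost for every position, replacement and user sequence.

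## 7 Conclusion and Discussion

A learner with little memory cannot keep many users influential for long. After random skipping, this fact alone gives exact unlearning with an average interaction cost of order $\sqrt{BK}$, which is optimal up to a logarithm. The bound is informative when $B$ is small compared with $\eta K$.

The main limitation is computation. One should not expect efficient merging for every base learner: if the memory holds a running hash of distinct trajectories, a nontrivial merge is a hash collision. It remains open which natural learners admit merging in time polynomial in their dimension. Requests that depend on the deployed policies are also outside our results.

## A Auxiliary Results

### A.1 Decay of influence

**Lemma 1.** *Let $\mathsf L$ have growth bound $N$. For every $Z$ and $1\le a<b\le K+1$,*
$$\sum_{k=a}^{b-1}\tau_{k,b}^2\le\frac{\ln N(b-a)}{2\eta}.\tag{1}$$
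*Consequently, for every $j\in[K]$,*
$$\frac1K\sum_{k\le K-j}\tau_{k,k+j}^2\le\frac{\ln N(j)}{\eta j}.\tag{2}$$

*Proof.* Fix $\omega$ and consider the run on $Z$. Given the coins $\epsilon_{<k}$, the law of $X_b$ is $p_b$. Given also $\epsilon_k=0$, it is $q_b$, because a skipped user and a null user both leave the memory unchanged.

Mutual information is the average divergence of the conditional laws from the marginal law. Keeping only the term $\epsilon_k=0$ and applying Pinsker's inequality gives
$$I(\epsilon_k;X_b\mid\epsilon_{<k})\ge\eta\,\mathbb E\,\mathrm{KL}(q_b\|p_b)\ge2\eta\,\mathbb E\,\mathrm{TV}(p_b,q_b)^2.$$
The coins $\epsilon_{<a}$ determine $X_a$. By the chain rule, the left sides therefore sum to
$$I(\epsilon_a,\dots,\epsilon_{b-1};X_b\mid\epsilon_{<a})\le\mathrm{Ent}(X_b\mid X_a)\le\ln N(b-a).$$
Averaging over $\omega$ and applying Jensen's inequality proves (1).

After episode $k$ the two chains have the same kernels, so $\tau_{k,t}$ is nonincreasing in $t$. Split $[K]$ into at most $2K/j$ intervals $[a,b)$ of length at most $j$. If $k\le K-j$ lies in $[a,b)$, then $b\le k+j$, and hence $\tau_{k,k+j}\le\tau_{k,b}$. Adding (1) over the intervals proves (2). ∎

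### A.2 TV distance near a point mass

**Lemma 2.** *For distributions $p,q$ on a finite set, with $q$ absolutely continuous with respect to $p$,*
$$\mathrm{TV}(p,q)\le2\sqrt{\mathrm{KL}(q\|p)\,\mathrm{Ent}(p)}+\mathrm{KL}(q\|p).$$

*Proof.* Let $a^*$ maximize $p$. Put $f=|\sqrt q-\sqrt p|$ and $\gamma^2=\sum_af(a)^2$. Since $|p-q|\le f(2\sqrt p+f)$, Cauchy–Schwarz gives
$$\mathrm{TV}(p,q)\le\sum_{a\ne a^*}|p(a)-q(a)|\le2\gamma\sqrt{1-p(a^*)}+\gamma^2.$$
By Jensen's inequality, $\mathrm{KL}(q\|p)\ge-2\ln\sum_a\sqrt{p(a)q(a)}\ge\gamma^2$. Also, $1-p(a^*)\le-\ln p(a^*)\le\mathrm{Ent}(p)$. ∎

## B Proof of Theorem 1

We split a fresh run at a random time and show that Algorithm 2 samples the same pieces.

The pair $(\omega,X_{1:k})$ has the same law before and after the replacement, so we condition on it. The measures $\bar u_t,\bar v_t,c_t,u_t,v_t$ are then deterministic. The old and new chains use the same kernels $P_t$ for $t>k$.

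**The old run.** The merge test at time $t$ uses only $X_t$ and fresh randomness. Induction on $t\le t^*$ and the Markov property give
$$\Pr(T\ge t,X_t=x)=\bar u_t(x),\quad\Pr(T=t,X_t=x)=c_t(x),\quad\Pr(T>t,X_t=x)=u_t(x).\tag{3}$$
Given $T=t$ and $X_t=x$, the later checkpoints follow the kernels $P_t,P_{t+1},\dots$ from $x$.

Subtracting $c_t$ does not change the difference of the two measures. Hence
$$u_t-v_t=(\bar u_{k+1}-\bar v_{k+1})P_{k+1}\cdots P_{t-1}.\tag{4}$$
In particular, $|u_t|=|v_t|$.

**A fresh run.** Let $Y$ be the checkpoint chain on the edited sequence. Define a time $T'$ by stopping at each $t\in(k,t^*]$ with probability $c_t(Y_t)/\bar v_t(Y_t)$, and put $T'=\infty$ if no stop occurs. The same induction gives
$$\Pr(T'=t,Y_t=x)=c_t(x),\qquad\Pr(T'=\infty,Y_{t^*}=x)=v_{t^*}(x).\tag{5}$$
For a path $x_{k+1:t}$ that survives to time $t$ with positive probability,
$$\begin{aligned}
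\Pr(Y_{k+1:t}=x_{k+1:t},\,T'\ge t)
&=\bar v_{k+1}(x_{k+1})\prod_{s=k+1}^{t-1}\frac{v_s(x_s)}{\bar v_s(x_s)}P_s(x_s,x_{s+1})\\
&=\bar v_t(x_t)\prod_{s=k+1}^{t-1}\frac{v_s(x_s)P_s(x_s,x_{s+1})}{\bar v_{s+1}(x_{s+1})}.
\end{aligned}$$
Now condition on $T'$ and on the state at time $\min\{T',t^*\}$. The stopping decision at that time depends only on that state. So, by the last display, the earlier states have the backward law used in line 4. The later states are independent of them and follow the common kernels.

**Comparison.** By (3), (5), line 3 and $|u_{t^*}|=|v_{t^*}|$, the pairs $(T,X'_{\min\{T,t^*\}})$ and $(T',Y_{\min\{T',t^*\}})$ have the same law. Given these pairs, the earlier and later states also have the same joint law. Thus $X'$ has the law of $Y$. Policies and trajectories are determined by the seed, checkpoints and users, so the unlearner is exact.

Episodes before $k$ and from $T$ on keep their checkpoints and users, and are therefore unchanged. For a deletion, the right side of (4) is $p_t-q_t$. Since $u_t$ and $v_t$ have disjoint supports, $|u_t|=\mathrm{TV}(p_t,q_t)$. Removing the conditioning in (3) gives $\Pr(T>t)=\tau_{k,t}$. ∎

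## C Proof of Theorem 2

### C.1 Regret

Let $\Delta_t\ge0$ be the regret of episode $t$. It is independent of $\epsilon_t$, so
$$(1-\eta)\,\mathbb E\sum_t\Delta_t=\mathbb E\sum_t\epsilon_t\Delta_t.$$
Condition on all the coins, which are independent of the users and the seed. The episodes with $\epsilon_t=1$ then form an ordinary run of $\mathsf L$ of length at most $K$. Extending that run to length $K$ can only increase its regret. The right side is therefore at most $R$.

### C.2 Revisited users

With $w=K$, user $t>k$ is revisited exactly when $T>t$, and no earlier user is revisited. Theorem 1 gives
$$C_k(Z)=\sum_{j=1}^{K-k}\tau_{k,k+j}.$$
By Minkowski's inequality, (2) and $\ln N(j)\le B$,
$$\Big(\frac1K\sum_kC_k(Z)^2\Big)^{1/2}\le\sum_{j=1}^K\sqrt{\frac B{\eta j}}\le2\sqrt{\frac{BK}\eta}.$$

### C.3 Computation

Line 1 takes at most two steps. For $j<w$ with $k+j\le K$, user $k+j$ is processed in line 2 with probability $\tau_{k,k+j}$. Both supports consist of states reachable from $X_k$ by at most $j$ updates, so this takes at most $N(j)$ steps.

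Line 3 takes steps only if $k+w\le K$. In that case it is reached with probability $\tau_{k,k+w}$ and takes at most $K$ steps. By (2) and Cauchy–Schwarz, the average total is at most
$$2+\sum_{j<w}N(j)\sqrt{\frac{\ln N(j)}{\eta j}}+K\sqrt{\frac{\ln N(w)}{\eta w}}.$$
The stated bound follows from $\sum_{j<w}j^{-1/2}\le2\sqrt w$.

For $D$ counters, choose $w=\lfloor K^{1/(D+1)}\rfloor-1$. Then $wN(w)\le K$, $\ln N(w)\le\ln K$ and $w\ge K^{1/(D+1)}/3$, which gives the last claim. ∎

## D Proof of Theorem 3

We place the influential episodes at random positions. If $3\sqrt B/\rho>K$, a fixed policy has regret at most $HK$ and already satisfies the theorem. Assume otherwise.

**Schedule.** Phase $i=0,1,\dots$ has $2^i$ consecutive *active* episodes and
$$m_i=\big\lceil3\sqrt{2^iB}/\rho\big\rceil$$
*idle* episodes. The number of idle episodes before the active block is uniform on $[m_i]$, independently across phases.

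Run Algorithm 1 with $\eta=1/2$ on the active episodes. Idle episodes make no update. Those in phase $0$ use a fixed policy. Those in phase $i+1$ copy the policy of one active episode of phase $i$, chosen uniformly and independently. Stop after $K$ episodes, and retain the schedule and all trajectories.

Each phase is at most twice as long as the previous one, and phase $0$ has length at most $K+1$. So the phases that start by episode $K$ have total length at most $3K$.

**Regret.** By Appendix C.1, the first $n$ active episodes have expected regret at most $2G\sqrt n$. Since users are i.i.d., an idle episode has the same expected regret as the episode it copies. The idle episodes of phase $i+1$ therefore contribute at most
$$m_{i+1}\cdot\frac{2G\sqrt{2^{i+1}}}{2^i}\le\frac{16G\sqrt B}{\rho}.$$
Those of phase $0$ contribute at most $Hm_0\le4G\sqrt B/\rho$. There are at most $1+\log_2K$ phases, which proves the regret bound.

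**Unlearning.** At an idle position, replace only its trajectory. At an active position, apply Algorithm 2 to the active subsequence with the largest cap. Then revisit each idle user whose copied policy has changed. The schedule is independent of the users, so Theorem 1 gives exactness.

Number the active episodes consecutively. Let $\bar\tau_{j,j'}$ be the influence of active episode $j$ on active checkpoint $j'$, averaged over users, with $\bar\tau_{j,j'}=0$ for $j'\le j$. These numbers do not depend on the schedule. By (1) and Jensen's inequality, $\sum_j\bar\tau_{j,j'}^2\le B$.

For the analysis, complete the last phase, which only adds cost. Let $\mu_{j'}$ be one plus the expected number of idle episodes that copy $j'$. These weights do not depend on the offsets, and $\sum_{j'}\mu_{j'}\le3K$.

A position $k$ lies in a deterministic phase $i$. It coincides with any given active episode of that phase with probability at most $1/m_i$. By Theorem 1 and Cauchy–Schwarz,
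$$\mathbb E_Z\,C_k(Z)\le\frac1{m_i}\sum_{j'}\mu_{j'}\sum_{j\text{ in phase }i}\bar\tau_{j,j'}\le\frac{3K\sqrt{2^iB}}{m_i}\le\rho K.\qquad∎$$

## E Proof of Theorem 4

We apply the accept-or-regenerate coupling of the earlier RL unlearners to the actions themselves, with the skipping coins taking the place of Gaussian noise. For a non-null replacement, the unlearner simply retrains. Consider a deletion at position $k$, and fix $Z$ and $\omega$.

### E.1 The unlearner

Let $A=(A_1,A_2,\dots)$ be the action list on $Z$. Let $P$ be its law, and let $Q$ be its law given $\epsilon_k=0$. A run conditioned on $\epsilon_k=0$ becomes a run on $Z^{-k}$ once $y_k$ is erased. In this appendix, $p_i$ and $q_i$ denote the conditional laws of $A_i$ given $A_{<i}$ under $P$ and $Q$.

Along the stored list, $p_i$ and $q_i$ can be computed without the oracle. The actions $A_{<i}$ determine all observations made before action $i$, and those observations are in the log. We can therefore enumerate the coin vectors, feed the log to $\mathsf L$, discard the vectors that depart from $A_{<i}$, and read off the next action.

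Scan the list, accepting $A_i$ with probability $\min\{1,q_i(A_i)/p_i(A_i)\}$.

- If all actions are accepted, draw new coins from their law given $\epsilon_k=0$ and the whole list. Recompute the checkpoints and policies from the log.
- At the first rejection, draw $A_i'$ from the normalized measure $(q_i-p_i)_+$. Draw new coins from their law given $\epsilon_k=0$ and the prefix $(A_{<i},A_i')$. Recompute the earlier episodes from the log, and rerun the current and later episodes with one oracle call each.

Finally, erase $y_k$. Up to the end of episode $k$ we have $p_i=q_i$, so no rejection occurs there.

Evaluate all conditional probabilities along a fixed list. That list is produced with probability
$$\prod_i\min\{p_i,q_i\}+\sum_i\Big(\prod_{j<i}\min\{p_j,q_j\}\Big)(q_i-p_i)_+\prod_{j>i}q_j=\prod_iq_i,$$
by telescoping. In either branch, the new coins have their conditional law given $\epsilon_k=0$ and the produced list. Their unconditional law is thus that of the coins given $\epsilon_k=0$, which proves exactness.

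### E.2 Probability of replay

Put $\kappa_k=\mathrm{KL}(Q\|P)$. Let $\nu(a_{<i})$ be the probability that the stored list begins with $a_{<i}$ and that all these actions are accepted. Then $\nu(a_{<i})\le\min\{P(a_{<i}),Q(a_{<i})\}$. The chain rules for divergence and entropy give
$$\sum_{i,a_{<i}}\nu(a_{<i})\,\mathrm{KL}(q_i\|p_i)\le\kappa_k,\qquad\sum_{i,a_{<i}}\nu(a_{<i})\,\mathrm{Ent}(p_i)\le\mathrm{Ent}(A)\le B.$$
By Lemma 2 and Cauchy–Schwarz,
$$\rho_k=\sum_{i,a_{<i}}\nu(a_{<i})\,\mathrm{TV}(p_i,q_i)\le2\sqrt{B\kappa_k}+\kappa_k.$$
Since the coins are independent,
$$\eta\sum_k\kappa_k\le\sum_kI(\epsilon_k;A)\le I(\epsilon_{1:K};A)\le B.$$
The average of $\rho_k$ is therefore at most $2B/\sqrt{\eta K}+B/(\eta K)$. This proves the claim when $\eta K\ge1$, and the claim is trivial otherwise. The bound holds for each $\omega$, and hence also after averaging over $\omega$.

### E.3 LSVI-UCB++

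We use two facts from He et al. (2023). First, with probability at least $1-7\delta$, LSVI-UCB++ has regret $\widetilde{\mathcal O}(dH^{3/2}\sqrt K+d^7H^8)$. Taking $\delta=1/(8KH)$ and applying Theorem 2(1) gives the stated expected regret.

Second, after $j$ switches, its stage-$h$ action maximizes $\min_{0\le i\le j}Q_{i,h}(s,a)$, with fixed tie-breaking. Here $Q_{0,h}=H$ and
$$Q_{i,h}(s,a)=r_h(s,a)+\langle w_{i,h},\phi(s,a)\rangle+\sqrt{\phi(s,a)^\top\Gamma_{i,h}\,\phi(s,a)},\qquad\Gamma_{i,h}\succeq0.$$
A switch requires the determinant of one of $H$ nondecreasing Gram matrices to double. Their eigenvalues lie in $[H^{-2},H^{-2}+K]$. On every user sequence, there are thus at most $J=\lceil dH\log_2(1+KH^2)\rceil$ switches.

We count action lists one stage at a time. There are at most $(K+1)^J$ choices of switch episodes. Fix these, together with the actions at stages before $h$ in all episodes. The at most $K$ states at stage $h$ are then determined. The actions at stage $h$ are determined by the signs of at most $K|\mathcal A|^2(J+1)^2$ differences $Q_{i,h}(s,a)-Q_{i',h}(s,a')$.

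Each difference has the form $\ell+\sqrt f-\sqrt g$. The functions $\ell,f,g$ are affine in the $v=J(d+d^2)$ parameters, and $f,g\ge0$. Suppose $\ell\ge0$. If $\ell^2+f-g>0$, the difference is positive. Otherwise it has the sign of $4\ell^2f-(\ell^2+f-g)^2$. The case $\ell<0$ is symmetric. So five polynomials of degree at most four determine each sign.

By Warren's bound, in the form given by Goldberg & Jerrum (1995), $m\ge v$ polynomials of degree at most $r$ in $v$ variables have at most $(8erm/v)^v$ sign vectors. For $r=4$ this is at most $(88m)^v$, which also exceeds the trivial bound $3^m$ when $m<v$. With $m=5K|\mathcal A|^2(J+1)^2$, the description size is at most
$$J\log_2(K+1)+Hv\log_2(88m)=\widetilde{\mathcal O}(d^3H^2).$$
A replay makes at most $K$ oracle calls, which completes the proof. ∎

## F Proof of Theorem 5

Low regret forces later actions to correlate with earlier users. An exact deletion must remove this correlation, and we show that doing so changes many episodes.

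### F.1 The family

States and actions are $\pm1$, the initial state is $-1$, and the reward at state $s$ is $(1+s)/2$. A user is a table of independent signs, with one entry per stage and action giving the next state. For a parameter $\theta\in[-1,1]^n$, the entry for action $+1$ at stage $h\le n$ has mean $\theta_h$. All other entries have mean zero.

Let $a_t\in\{\pm1\}^n$ be the first $n$ actions of episode $t$. Then
$$\mathbb E\,\mathrm{Regret}(K)=\tfrac14\sum_t\mathbb E\big[\|\theta\|_1-\langle a_t,\theta\rangle\big].\tag{6}$$
Each stage is a two-armed Bernoulli bandit. MOSS (Audibert & Bubeck, 2009) has regret $\mathcal O(\sqrt K)$ on such a bandit and uses four counters. Running one copy per stage gives the claimed base learner.

### F.2 A changed episode must be revisited

Suppose that, for some $Z$ and $t\ne k$, the unlearner has positive probability of changing $a_t$ without revisiting user $t$. Fix an old trajectory $y$ and a new trajectory $y'$ for which this event has positive probability. Their actions differ at some stage $h$.

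Flip the entry of $z_t$ that $y'$ reads at stage $h$. On this event, neither the learner nor the unlearner reads that entry. The event thus has the same probability for the modified sequence. But $y'$ is a possible trajectory for at most one of the two tables, contradicting exactness. It therefore suffices to count changed episodes.

### F.3 Low regret forces correlation

Put $\Delta=16\lambda/\sqrt K\le1/4$ and draw $\theta$ uniformly from $[-\Delta,\Delta]^n$. The regret is at most $Kn\Delta/16$ and $\mathbb E\|\theta\|_1=n\Delta/2$, so (6) gives
$$\frac1K\sum_t\mathbb E\langle a_t,\theta\rangle\ge\frac{n\Delta}4.$$

Let $x_{k,h}$ be user $k$'s entry for action $+1$ at stage $h$, and define
$$\xi_{k,h}=\frac{1-\theta_h^2/\Delta^2}{1-\theta_h^2}\,(x_{k,h}-\theta_h).$$
Given $\theta$, these variables are independent and centered, and each lies in an interval of length at most two.

Let $f(\theta)=\mathbb E[a_{t,h}\mid\theta]$. Differentiating the product law of the users gives
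$$\mathbb E\Big[a_{t,h}\sum_k\xi_{k,h}\,\Big|\,\theta\Big]=\Big(1-\frac{\theta_h^2}{\Delta^2}\Big)\frac{\partial f}{\partial\theta_h}.$$
The factor in parentheses vanishes at $\pm\Delta$. Integration by parts shows that the right side has mean $2\Delta^{-2}\,\mathbb E[\theta_ha_{t,h}]$. Terms with $k\ge t$ on the left vanish, because $a_{t,h}$ is chosen before those entries can be seen. Summing over $h$ and averaging over $t$, we obtain
$$\frac1K\sum_t\sum_{k<t}\mathbb E\langle a_t,\xi_k\rangle\ge\frac n{2\Delta}.\tag{7}$$

### F.4 Few changes allow little correlation

Apply the unlearner to the same run separately for each $k$. Let $a_t^{(k)}$ be the resulting actions, and put
$$J_t=\{k<t:a_t^{(k)}\ne a_t\},\qquad m=\frac1K\sum_t\mathbb E|J_t|.$$
By Appendix F.2, the average number of revisits is at least $m$.

By exactness, the law of $a_t^{(k)}$ given $(\theta,Z)$ does not depend on $z_k$. Thus $a_t^{(k)}$ and $\xi_k$ are independent given $\theta$, and $\mathbb E\langle a_t^{(k)},\xi_k\rangle=0$. It follows that
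$$\sum_{k<t}\mathbb E\langle a_t,\xi_k\rangle=\mathbb E\sum_{k\in J_t}\langle a_t,\xi_k\rangle-\mathbb E\sum_{k\in J_t}\langle a_t^{(k)},\xi_k\rangle.\tag{8}$$

For the first term, fix $a\in\{\pm1\}^n$ and a set $J\subseteq[K]$ of size $j\ge1$. By Hoeffding's inequality,
$$\Pr\Big(\sum_{k\in J}\langle a,\xi_k\rangle>\sqrt{2nj(n+3j\ln K)}\Big)\le e^{-n}K^{-3j}.$$
A union bound over all $a$ and $J$ has total probability at most $2/K^2$. The sum never exceeds $2nK$. Hence the first term of (8) is at most
$$\sqrt2\,n\,\mathbb E\sqrt{|J_t|}+\sqrt{6n\ln K}\;\mathbb E|J_t|+4n/K.$$

For the second term, conditional independence and Hoeffding's inequality give
$$\Pr\big(-\langle a_t^{(k)},\xi_k\rangle>2\sqrt{n\ln K}\big)\le K^{-2}.$$
That term, including its sign, is therefore at most $2\sqrt{n\ln K}\,\mathbb E|J_t|+2n/K$.

Average over $t$, apply Jensen's inequality and use (7):
$$\frac n{2\Delta}\le\sqrt2\,n\sqrt m+5m\sqrt{n\ln K}+\frac{6n}K.$$
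The last term is at most $n/(4\Delta)$, so one of the other two is at least $n/(8\Delta)$. Consequently,
$$m\ge\min\Big\{\frac1{128\Delta^2},\ \frac1{40\Delta}\sqrt{\frac n{\ln K}}\Big\}.$$
Substituting $\Delta=16\lambda/\sqrt K$ gives the stated bound on average over $\theta$, and hence for some fixed $\theta$. ∎
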